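# The Limit of GSNR: Sharp Wasserstein Correlation of Mini-Batch Gradients on Well-Spread Finite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) methods often judge a participant by comparing its stochastic gradient with a reference gradient. FedGSNR makes this comparison in Wasserstein distance after replacing both mini-batch gradients by Gaussians. The noise then enters its Gradient Signal to Noise Ratio (GSNR) through the correlation term $\mathrm{tr}((\Sigma_l\Sigma_g)^{1/2})$. We determine how large this term can be for actual mini-batches. Let batches of size $B\to\infty$ be drawn from datasets whose sizes $N\le N'$ lie between $B^{1+c}$ and $B^C$. If no cross inner product of centered gradients exceeds the root mean square by more than a factor $B^{o(1)}$, the term is at most

$$(1+o(1))\sqrt{2B\log(N/B)\,\mathrm{tr}(\Sigma_l\Sigma_g)}.$$

If large submatrices of these inner products also have small averages, we find the exact leading term, which equals this bound for balanced data. The conditions hold for independent Gaussian datasets of effective rank at least $B^{1+c}$. On such data, at a stationary point of the reference loss, the Gaussian formula overstates the Wasserstein-optimal number of local updates by a polynomial factor.

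## 1 Introduction

In FL (McMahan et al., 2017), participants run stochastic gradient descent on their own data and a server averages the results. With non-iid data, the server would like to know how long each participant should train and how useful its data are. The FedGSNR paper [F] answers both questions by scaling the local gradient distribution until it is closest to the global one in Wasserstein distance. The best scale gives the number of local updates, and the remaining distance gives the GSNR.

This calculation, Theorem 3.7 of [F], is made for Gaussians and justified by the central limit theorem. However, general Wasserstein central limit theorems need the batch size to exceed the dimension. For smaller batches, the Gaussian formula is only a lower bound on the distance (Gelbrich, 1990). This leaves open how much GSNR an actual mini-batch can attain.

To answer this question, we solve the transport problem between the two discrete distributions to leading order. The intuition is that a batch contains about $B\log(N/B)$ nats of randomness, and a coupling must spend them to create correlation. Aligning one batch with the other is easy. The difficulty is to do so while both remain uniformly random.

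Our contributions are the following.

- We bound the noise correlation, and hence the GSNR, from above whenever dataset sizes are polynomial in $B$ and the cross inner products have no large outliers.
- Under an additional discrepancy condition, we construct a coupling that attains the bound, including its constant (Theorem 3.5). The datasets are deterministic and may be anisotropic and unbalanced.
- For isotropic, incoherent datasets in dimension $d$, we locate the transition to the Gaussian formula at $B\asymp d/\log d$ (Theorem 4.2).
- We give Gaussian examples in which the formula of [F] reverses the ranking of two participants. For iid participants, we also treat a reference that includes the participant's own samples.

**Related Work.** For isotropic vectors of norm $O(\sqrt d)$, Bonis (2020) bounds the squared distance from the normalized batch sum to a Gaussian by $O(d^2/B)$, improving on Zhai (2018) and Eldan et al. (2020). This is uninformative for $B\ll d$. Sharp constants involving $B\log(N/B)$ are known when sparse sums of Gaussian vectors are compared with a Gaussian (Venkataramanan et al., 2014; Reeves et al., 2019). When correlations are small, the triangle inequality through a Gaussian gives no useful coupling of two batches. We know of no earlier sharp formula for that problem. Appendix A discusses other work and the sources of our tools.

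## 2 Preliminary

### 2.1 Mini-Batch Gradients

As in [F], all gradients are evaluated at a fixed model. The participant's per-sample gradients are $\mu_l+x_i$ for $i\in[N]$. The reference gradients are $\mu_g+y_p$ for $p\in[N']$. The families $(x_i)$ and $(y_p)$ have mean zero and covariances $\Sigma_l$ and $\Sigma_g$. The reference may be a server dataset or the pooled data of the other participants.

Let $P$ and $Q$ be the uniform laws on $[N]^B$ and $[N']^B$. For $I\sim P$ and $J\sim Q$, the mini-batch gradients are

$$g_l=\mu_l+\frac1B\sum_{j=1}^B x_{I_j},\qquad g_g=\mu_g+\frac1B\sum_{k=1}^B y_{J_k}.$$

Brackets $\langle\cdot\rangle$ denote the average of the entries of a vector or matrix, and products inside them are entrywise. Put $M_{ip}=x_i^Ty_p$. This matrix is *centered*, meaning that every row and column has mean zero. Its mean square is

$$\sigma^2:=\langle M^2\rangle=\mathrm{tr}(\Sigma_l\Sigma_g).$$

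### 2.2 Wasserstein Distance

For any centered matrix $M$, define the *noise correlation*

$$T=\max\ \frac1B\,\mathbb E\sum_{j,k=1}^B M_{I_jJ_k},\tag{1}$$

where the maximum is over couplings of $P$ and $Q$. Write $E_*=\|\mu_*\|^2+\mathrm{tr}(\Sigma_*)/B$. Expanding the square gives, for a scale $s\ge0$,

$$W_2^2(sg_l,g_g)=E_g-2s(\mu_l^T\mu_g+T/B)+s^2E_l.$$

Hence the optimal scale and the GSNR $r$ are given by

$$n^{opt}=\frac{(\mu_l^T\mu_g+T/B)_+}{E_l},\qquad \cos\vartheta=\frac{(\mu_l^T\mu_g+T/B)_+}{\sqrt{E_lE_g}},\qquad r=\cot\vartheta.\tag{2}$$

Theorem 3.7 and Definition 4.1 of [F] are exactly (2) with $T$ replaced by $T_G=\mathrm{tr}((\Sigma_l\Sigma_g)^{1/2})$. It therefore remains to compute $T$.

## 3 Maximize the Noise Correlation with an Optimal Coupling

We consider sequences of instances with $B\to\infty$ and $\sigma>0$. A quantity is called *small* if it is $O(B^{-\gamma})$ for some fixed $\gamma>0$. Logarithms are natural, and

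$$\ell=\log(N/B),\qquad \ell'=\log(N'/B).$$

Proofs are in Appendix B.

**Assumption 3.1. (Flatness)** For constants $c,C>0$, we have $B^{1+c}\le N,N'\le B^C$. Moreover, $\max|M_{ip}|\le B^{o(1)}\sigma$.

**Assumption 3.2. (Discrepancy)** For every fixed $\kappa>0$ there is $\gamma>0$ such that, for large $B$, every submatrix of $M$ with at least $B^{1+\kappa}$ rows and at least $B^{1+\kappa}$ columns has average at most $\sigma B^{-1/2-\gamma}$ in absolute value.

The second assumption says that sets much larger than a batch cannot be aligned as well as two batches can. The value of $T$ will be expressed through the convex program

$$\Psi=\max\left\{\langle AM\rangle:\ \langle A_{i\cdot}^2\rangle\le\ell\ \text{ for all }i,\quad \langle A_{\cdot p}^2\rangle\le\ell'\ \text{ for all }p\right\}.\tag{3}$$

Its constraints assign an information budget to each sample on each side.

We also need a norm. For $\kappa\in(0,c)$, put $n=\lceil B^{1+\kappa}\rceil$. Call $u\in\mathbb R^N$ *admissible* if $\langle|u|\rangle\le1$ and $\max|u_i|\le N/n$, and define admissible $v\in\mathbb R^{N'}$ likewise. Let $\|X\|_\kappa$ be the maximum of $|u^TXv|/(NN')$ over admissible $u,v$.

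**Lemma 3.3.** *Suppose Assumption 3.1 holds and $\sigma=1$. Then $\Psi\ge B^{-o(1)}$. There are a matrix $A$ feasible for (3) and positive vectors $\alpha,\beta$, all with entries at most $B^{o(1)}$ in absolute value, such that*

$$M_{ip}=(\alpha_i+\beta_p)A_{ip},\qquad \langle AM\rangle=(1+o(1))\Psi,\qquad \ell\langle\alpha\rangle+\ell'\langle\beta\rangle=(1+o(1))\Psi.$$

*If Assumption 3.2 also holds, then $\sqrt B\|A\|_\kappa$ is small for every fixed $\kappa\in(0,c)$.*

The next lemma is the main step. It realizes a prescribed pattern of pairwise dependence between two uniform batches.

**Lemma 3.4.** *Let $B^{1+c}\le N,N'\le B^C$ and fix $\varepsilon\in(0,1)$. Let $\Theta$ be a centered matrix such that*

1. *$\max|\Theta_{ip}|\le B^{-1/2+o(1)}$;*
2. *$B\langle\Theta_{i\cdot}^2\rangle\le2(1-\varepsilon)\ell$ and $B\langle\Theta_{\cdot p}^2\rangle\le2(1-\varepsilon)\ell'$ for all $i,p$;*
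3. *$B\|\Theta\|_\kappa$ is small for every fixed $\kappa\in(0,c)$.*

*Then there is a coupling of $P$ and $Q$ such that, for every centered $M$ with $\max|M_{ip}|\le B^{o(1)}$,*

$$B^{-3/2}\Big|\mathbb E\sum_{j,k}M_{I_jJ_k}-B^2\langle\Theta M\rangle\Big|\quad\text{is small.}$$

Algorithm 1 describes the coupling. The tolerance $\eta$ is chosen in the proof.

---

**Algorithm 1** Coupling two mini-batches

1. Draw $J\sim Q$.
2. Set $F_i=\prod_k(1+\Theta_{iJ_k})$, $f_i=\min\{F_i,e^{(1-\varepsilon/2)\ell}\}$ and $z=\langle f\rangle$.
3. If $|z-1|\le\eta$, draw $I'_1,\dots,I'_B$ independently with probabilities $f_i/(Nz)$. Otherwise draw them independently and uniformly.
4. Turn $I'$ into $I\sim P$ using an optimal Hamming coupling of their laws.

---

The weight $\prod_{j,k}(1+\Theta_{I'_jJ_k})$ factorizes both over rows and over columns. The algorithm samples using the first factorization. The proof uses the second to show that step 4 changes few indices.

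**Theorem 3.5.** *For centered matrices satisfying Assumption 3.1,*

$$T\le(1+o(1))\sqrt{2B}\,\Psi.$$

*If Assumption 3.2 also holds, then*

$$T=(1+o(1))\sqrt{2B}\,\Psi.$$

Call $M$ *balanced* if all its rows and columns have mean square at most $(1+o(1))\sigma^2$. Cauchy–Schwarz always gives $\Psi\le\sigma\sqrt\ell$. If $M$ is balanced and $N'\ge N$, then $A=(1-o(1))\sqrt\ell M/\sigma$ is feasible. This yields a closed form.

**Corollary 3.6.** *Under Assumption 3.1,*

$$T\le(1+o(1))\sqrt{2B\log(N/B)\,\mathrm{tr}(\Sigma_l\Sigma_g)}.$$

*Equality holds if, in addition, Assumption 3.2 holds, $M$ is balanced and $N'\ge N$.*

**Remark 3.7.** Some assumptions of this kind are needed. Two identical isotropic datasets have $T=d$, which violates the upper bound when $d\gg B\ell$. Two centered datasets of scalars $\pm1$ are flat but have $T\le1$, so flatness alone does not give equality.

## 4 Recalculate GSNR and the Optimal Local Updates

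The correction matters when $\mu_l^T\mu_g$ does not dominate $T_G/B$. This includes every stationary point of the reference loss. Let $d_*=T_G^2/\sigma^2$, which equals $d$ when $\Sigma_l=\Sigma_g=\mathrm{Id}_d$. A subscript $G$ marks the Gaussian values of [F]. Substituting Corollary 3.6 into (2) gives the following.

**Corollary 4.1.** *If $\mu_g=0$ and Assumption 3.1 holds, then*

$$\frac{n^{opt}}{n^{opt}_G}=\frac{\cos\vartheta}{\cos\vartheta_G}\le(1+o(1))\sqrt{\frac{2B\ell}{d_*}}.$$

*Equality holds under the additional conditions of Corollary 3.6.*

For flat isotropic data, $B=o(d/\log d)$ therefore forces $T=o(T_G)$. On incoherent data, the Gaussian formula becomes correct just beyond this scale, a logarithmic factor earlier than the bound of Bonis (2020) guarantees.

**Theorem 4.2.** *Let $d\to\infty$ and $B\log d/d\to\infty$. Suppose $\Sigma_l=\mathrm{Id}_d$, $N\ge d^{1+c}$, $\max\|x_i\|^2\le Cd$ and $\max_{i\ne i'}x_i^Tx_{i'}\le o(d/\log d)$. Then*

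$$W_2^2\Big(B^{-1/2}\sum_jx_{I_j},\ \mathcal N(0,\mathrm{Id}_d)\Big)=o(d).$$

*If the reference satisfies the same conditions, then $T=(1-o(1))T_G$.*

## 5 Examples

**Setup.** Draw $\xi_1,\dots,\xi_N$ iid from $\mathcal N(0,S_l)$ and $\zeta_1,\dots,\zeta_{N'}$ iid from $\mathcal N(0,S_g)$, where $B^{1+c}\le N\le N'\le B^C$. Subtract the sample means to obtain $x_i$ and $y_p$. We consider two cases.

- In the *independent case*, the two samples are independent.
- In the *pooled case*, $S_l=S_g=S$, $N'=KN$, and $\zeta_i=\xi_i$ for $i\le N$. This models $K$ iid participants.

Put $H=S_l^{1/2}S_g^{1/2}$, and assume that the effective rank $\|H\|_F^2/\|H\|_{op}^2$ is at least $B^{1+c}$. All statements in this section hold with probability tending to one over the data.

**Proposition 5.1.** *In both cases, $M-\mathbb EM$ is centered and balanced, satisfies Assumptions 3.1 and 3.2, and has mean square $(1+o(1))\mathrm{tr}(S_lS_g)$. In the independent case $\mathbb EM=0$, so*

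$$T=(1+o(1))\sqrt{2B\ell\,\mathrm{tr}(S_lS_g)}.$$

**Corollary 5.2.** *In the pooled case with $K=o(N/B)$, put $\tau_1=\mathrm{tr}(S)/K$ and $\tau_2=\sqrt{2B\ell\,\mathrm{tr}(S^2)}$. Then*

$$(1-o(1))\max\{\tau_1,\tau_2\}\le T\le(1+o(1))(\tau_1+\tau_2).$$

The remaining examples use the independent case, with $\mu_l=\mu_g=0$ and dimension $d=o(N)$.

**GSNR of iid data.** For $S_l=S_g=\mathrm{Id}_d$, the sample covariances converge in operator norm, so the Gaussian GSNR tends to infinity. The true GSNR tends to zero and satisfies

$$\frac d2\log(1+r^2)=(1+o(1))\,B\log(N/B).$$

Shannon's capacity formula, which motivates [F], thus holds to leading order in this low-GSNR regime. The rate is the entropy of the unordered batch.

**Ranking of participants.** Let $S_g=\mathrm{diag}(3\,\mathrm{Id}_{d/2},\mathrm{Id}_{d/2})$, and compare two participants with $N$ samples each. Up to factors $1+o(1)$, their scores are as follows.

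| Participant covariance | Gaussian $\cos^2\vartheta_G$ | True $\cos^2\vartheta$ |
|---|---|---|
| $S_g$ | $1$ | $2.5\,B\ell/d$ |
| $\mathrm{diag}(3\,\mathrm{Id}_{d/2},0)$ | $3/4$ | $3\,B\ell/d$ |

The two columns order the participants oppositely.

**Means and covariances are insufficient.** Replace a participant's data by the $N$ vectors $2x_i$ and $3N$ zero vectors. The mean and covariance are unchanged, and $\ell$ changes by a factor $1+o(1)$. Applying Cauchy–Schwarz to each row of (3) gives $\Psi\le(\frac12+o(1))\sigma\sqrt\ell$. Hence $T$ falls to at most $\frac12+o(1)$ times its former value.

## 6 Conclusion

For flat datasets with small discrepancy, we determined the leading term of the Wasserstein correlation between two mini-batch gradients. On balanced data, the trace of a square root in FedGSNR becomes the square root of a trace, multiplied by $\sqrt{2B\log(N/B)}$. These are asymptotic results about the objective that FedGSNR optimizes at a fixed model, and they make no claim about training speed. The exact value of $T$ when $B$ is comparable to $d/\log d$ remains open.

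## A Related Work

**Large submatrices.** Without its marginal constraints, (1) resembles the search for a submatrix of largest average. In an $N\times N$ iid Gaussian matrix with sufficiently slowly growing $B$, the optimum is about $2\sqrt{\log N/B}$, while simple greedy selection reaches $\sqrt{2\log N/B}$ (Bhamidi et al., 2017; Gamarnik and Li, 2018). In our regime, the greedy constant is optimal once both index sets must be uniform.

**Sparse sums.** Barron and Joseph (2010) use sparse sums of Gaussian vectors as channel codes. Reeves (2017) passes from a gap to capacity to a Wasserstein bound by Gaussian smoothing and Talagrand's inequality. Theorem 4.2 follows that route, with a matched-filter estimate in the spirit of Lapidoth (1996). Lemma 3.4 uses a truncated second moment and an auxiliary reverse channel, a standard variational device (Barber and Agakov, 2003).

**Contribution evaluation.** Sendros et al. (2026) observe that including a participant in the aggregate inflates its cosine score by a term proportional to $1/K$. The term $\tau_1$ in Corollary 5.2 is a transport counterpart of that effect.

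## B Proofs of Lemmas and Theorems

We use four standard inequalities.

- **Marton (1986).** If $P$ is a product law on $B$ coordinates, any law $P'$ can be coupled to it so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(P'\|P)/(2B)}$.
- **Talagrand (1996).** If $\Gamma=\mathcal N(0,v\,\mathrm{Id})$, then $W_2^2(P',\Gamma)\le2v\,\mathrm{KL}(P'\|\Gamma)$.
- **Donsker–Varadhan.** $\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}\phi-\log\mathbb E_Pe^\phi$.
- **Hanson–Wright** (see Rudelson and Vershynin, 2013). For standard Gaussian $g$, we have $|g^TXg-\mathrm{tr}X|=O(\|X\|_F\sqrt t+\|X\|_{op}t)$ with probability at least $1-2e^{-t}$.

If $X$ has zero row means and entries of size at most $B^{o(1)}$, Hoeffding's inequality and a union bound also give

$$\max_i\Big|\sum_kX_{iJ_k}\Big|\le B^{1/2+o(1)},\tag{4}$$

except with probability decaying faster than every power of $B$.

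### B.1 Proof of Lemma 3.3

Let $\omega=\max|M_{ip}|$, so that $1\le\omega\le B^{o(1)}$. The matrix $M/\omega$ is feasible, hence $\Psi\ge1/\omega$. Put $\rho=1/(\omega\log^2B)$, so that $\rho(\ell+\ell')=o(\Psi)$. Over $\alpha_i,\beta_p\ge\rho$, minimize the continuous coercive function

$$D+\Big\langle\frac{M_{ip}^2}{\alpha_i+\beta_p}\Big\rangle,\qquad\text{where } D=\ell\langle\alpha\rangle+\ell'\langle\beta\rangle.$$

At a minimizer, set $A_{ip}=M_{ip}/(\alpha_i+\beta_p)$. The first-order conditions say that $\langle A_{i\cdot}^2\rangle\le\ell$, with equality if $\alpha_i>\rho$, and likewise for columns. Thus $A$ is feasible, $\alpha_i,\beta_p\le\omega$, and $|A_{ip}|\le\omega/(2\rho)$. Since $\langle AM\rangle=\langle(\alpha_i+\beta_p)A_{ip}^2\rangle$, they also give

$$D-\rho(\ell+\ell')\le\langle AM\rangle\le D.$$

For any feasible $A'$, the arithmetic–geometric mean inequality gives $\langle A'M\rangle\le(D+\langle AM\rangle)/2\le D$. Therefore $\langle AM\rangle\le\Psi\le D$, which proves both asymptotic identities.

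Now suppose Assumption 3.2 holds. If $u\ge0$ is admissible, then $u+1-\langle u\rangle$ is a probability density bounded by $2N/n$. It is therefore a mixture of uniform densities on sets of size $\lfloor n/2\rfloor\ge B^{1+\kappa/2}$. The same holds for $v$. Adding constants to $u,v$ does not change $u^TMv$. Splitting general $u,v$ into positive and negative parts shows that $\sqrt B\|M\|_\kappa$ is small. Finally,

$$A_{ip}=\int_0^\infty e^{-t\alpha_i}M_{ip}e^{-t\beta_p}\,dt.$$

Entrywise multiplication by numbers in $[0,1]$ preserves admissibility, so $\|A\|_\kappa\le\|M\|_\kappa/(2\rho)$. $\square$

### B.2 Proof of Lemma 3.4

Set

$$t=\varepsilon/4,\qquad \kappa=c\varepsilon/4,\qquad \Lambda=e^{(1-\varepsilon/2)\ell},\qquad \Lambda'=e^{(1-\varepsilon/2)\ell'},\qquad \delta=B\|\Theta\|_\kappa.$$

Then $\delta$, $n\Lambda/N$ and $n\Lambda'/N'$ are small. For every admissible $u$, the numbers $b_p=B\langle u\Theta_{\cdot p}\rangle$ satisfy

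$$\langle|b|\rangle\le\delta,\qquad \#\{p:|b_p|>\delta\}<n.\tag{5}$$

For the first bound, test against $v=\mathrm{sign}(b)$. For the second, test against $(N'/n)\,\mathrm{sign}(b)$ restricted to any $n$ columns. Both bounds also hold with rows and columns exchanged.

**Step 1: the truncated weights average to one.** Centering gives $\mathbb EF_i=1$. Taylor expansion of $(1+\theta)^{1+t}$ and conditions 1 and 2 give

$$\log\mathbb EF_i^{1+t}\le\big(t(1+t)(1-\varepsilon)+o(1)\big)\ell.$$

Since $(1+t)(1-\varepsilon)\le1-\varepsilon/2-t$, for large $B$ we have

$$\mathbb E(F_i-f_i)\le\Lambda^{-t}\,\mathbb EF_i^{1+t}\le e^{-t^2\ell/2}.\tag{6}$$

Each row of $\Theta$ is admissible. By (5), for each $i$ and all but fewer than $n$ indices $i'$,

$$\mathbb Ef_if_{i'}\le\mathbb EF_iF_{i'}=(1+\langle\Theta_{i\cdot}\Theta_{i'\cdot}\rangle)^B\le e^\delta.$$

For the remaining indices, $\mathbb Ef_if_{i'}\le\Lambda$. Thus every deterministic $h\in[0,1]^N$ satisfies

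$$\mathbb E\langle h(f-1)\rangle^2\le e^\delta-1+2e^{-t^2\ell/2}+\frac{(\Lambda+1)n}{N},\tag{7}$$

and the right side is small. Taking $h=1$ and using Chebyshev's inequality, choose a small $\eta$ such that $\mathcal E=\{|z-1|\le\eta\}$ has probability at least $1-\eta$.

**Step 2: leave out one column.** Define $f^{(k)}$ as $f$, but omit the factor containing $J_k$ before truncating. It is independent of $J_k$ and satisfies (7) by the same proof. Put

$$s_k=B\langle f^{(k)}\Theta_{\cdot J_k}\rangle,\qquad q_k=B\langle f^{(k)}\Theta_{\cdot J_k}^2\rangle,\qquad \Delta_k=|s_k|+\big|q_k-B\langle\Theta_{\cdot J_k}^2\rangle\big|.$$

The vector $f^{(k)}/\max\{1,\langle f^{(k)}\rangle\}$ is admissible, so (5) gives $\mathbb E|s_k|\le2\delta$. For the other term, condition on $J_k$ and apply (7), using $B\Theta_{ip}^2\le B^{o(1)}$. It follows that $\mathbb E\Delta_k$ is small.

**Step 3: the law of $I'$ is close to $P$.** Define the reverse weights

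$$F'_p=\prod_j(1+\Theta_{I'_jp}),\qquad f'_p=\min\{F'_p,\Lambda'\},\qquad z'=\langle f'\rangle.$$

Conditional on $\mathcal E$, the density of $(I',J)$ with respect to $P\otimes Q$ is at most

$$(1-\eta)^{-B-1}\prod_jF_{I'_j}=(1-\eta)^{-B-1}\prod_kF'_{J_k}.$$

Compare this law with the probability law of density $\prod_k(f'_{J_k}/z')$, whose first marginal is exactly $P$. Let $\tilde P$ be the law of $I'$ given $\mathcal E$. Data processing yields

$$\mathrm{KL}(\tilde P\|P)\le(B+1)\log\frac1{1-\eta}+B\,\mathbb E[\log z'\mid\mathcal E]+\sum_k\mathbb E\Big[\log_+\frac{F'_{J_k}}{\Lambda'}\ \Big|\ \mathcal E\Big].\tag{8}$$

Fix $J\in\mathcal E$. The vector $f/z$ is admissible. By (5), all but fewer than $n$ columns satisfy

$$\mathbb E[F'_p\mid J]=\big(1+\langle f\Theta_{\cdot p}\rangle/z\big)^B\le e^\delta.$$

Jensen's inequality gives $\mathbb E[\log z'\mid J]\le\log(e^\delta+n\Lambda'/N')$, and this bound is small.

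For the last term of (8), fix $k$ and write $\theta_i=\Theta_{iJ_k}$. The number $f_i$ lies between $f_i^{(k)}$ and $(1+\theta_i)f_i^{(k)}$. Consequently,

$$B\langle f\theta\rangle\le s_k+q_k,\qquad B\langle f\theta^2\rangle\ge(1-o(1))q_k.$$

Using $(1+\theta_i)^t\le1+t\theta_i-(t(1-t)/2-o(1))\theta_i^2$, we obtain

$$\log\mathbb E[(F'_{J_k})^t\mid J]\le\frac{ts_k+(t(1+t)/2+o(1))q_k}{z}\le\big(t(1+t)(1-\varepsilon)+o(1)\big)\ell'+\Delta_k.$$

Hence $\mathbb E[(F'_{J_k}/\Lambda')^t\mid J]\le e^{-t^2\ell'/2+\Delta_k}$. Since $\log_+x\le t^{-1}\log(1+x^t)$, Jensen's inequality gives

$$\mathbb E\Big[\log_+\frac{F'_{J_k}}{\Lambda'}\ \Big|\ J\Big]\le\frac{e^{-t^2\ell'/2}+\Delta_k}{t}.$$

By Step 2 and (8), $\mathrm{KL}(\tilde P\|P)/B$ is small. The law of $I'$ is a mixture of $\tilde P$ and $P$, so it obeys the same bound by convexity. By Marton's inequality, step 4 of the algorithm changes a small expected fraction of the indices. We perform that step conditionally on $I'$ with fresh randomness, which leaves $J\sim Q$.

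**Step 4: the value of the coupling.** Put $R_i=\sum_kM_{iJ_k}$. Centering and independence give

$$\langle R\rangle=0,\qquad \mathbb E\langle FR\rangle=B\langle\Theta M\rangle,\qquad \mathbb ER_{I'_j}=\mathbb E[\mathbf 1_{\mathcal E}\langle fR\rangle/z].$$

Moreover,

$$\mathbb E\big\langle|F-\mathbf 1_{\mathcal E}f/z|\big\rangle\le\mathbb E\langle F-f\rangle+\mathbb E|z-1|+\Pr(\mathcal E^c),$$

which is small by (6) and (7). On the event (4), $\max|R_i|\le B^{1/2+o(1)}$. The complement contributes less than any inverse power of $B$ by Cauchy–Schwarz, since $\mathbb EF_i^2\le N^2$ and $|R_i|\le B^{1+o(1)}$. Therefore $B^{-1/2}|\mathbb ER_{I'_j}-B\langle\Theta M\rangle|$ is small.

By Step 3 and (4), replacing $I'$ by $I$ changes $\mathbb E\sum_jR_{I'_j}$ by a small multiple of $B^{3/2}$. This proves the lemma. $\square$

### B.3 Proof of Theorem 3.5

Normalize $\sigma=1$, take $A,\alpha,\beta$ from Lemma 3.3, and fix $\varepsilon\in(0,1/2)$.

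**Upper bound.** Put

$$R_i=\sum_k(A_{iJ_k}-\langle A_{i\cdot}\rangle),\qquad R'_p=\sum_j(A_{I_jp}-\langle A_{\cdot p}\rangle).$$

Under any coupling,

$$\mathbb E\sum_{j,k}M_{I_jJ_k}=\mathbb E\sum_j\alpha_{I_j}R_{I_j}+\mathbb E\sum_k\beta_{J_k}R'_{J_k},$$

because the subtracted terms have total expectation $B^2\langle M\rangle=0$.

Call row $i$ *high* if $R_i>(1+\varepsilon)\ell\sqrt{2B}$. The variance of $R_i$ is at most $B\ell$, and its summands have size at most $B^{o(1)}$. By Bernstein's inequality, a row is high with probability at most $e^{-(1+\varepsilon)\ell}$.

The number of positions $j$ with $I_j$ high is at most the number of high rows plus the number of colliding pairs in $I$. Whatever the coupling, its expectation is thus at most

$$Ne^{-(1+\varepsilon)\ell}+B^2/N=B(e^{-\varepsilon\ell}+e^{-\ell}).$$

By (4), these positions contribute a small multiple of $B^{3/2}$. The other positions contribute at most $(1+\varepsilon)B\sqrt{2B}\,\ell\langle\alpha\rangle$. The same argument applies to columns. Since $\Psi\ge B^{-o(1)}$, we obtain $T\le(1+\varepsilon+o(1))\sqrt{2B}\,\Psi$.

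**Lower bound.** Obtain $A^\circ$ from $A$ by subtracting the column means and then the row means. Then $\langle A^\circ M\rangle=\langle AM\rangle$. Also $\|A^\circ\|_\kappa\le4\|A\|_\kappa$, because $(u-\langle u\rangle)/2$ is admissible whenever $u$ is.

The column means of $A$ have average absolute value at most $\|A\|_\kappa$ and size at most $B^{o(1)}$. Their root mean square is therefore $o(1)$. Hence every row of $A^\circ$ has root mean square at most $\sqrt\ell+o(1)$. Likewise, every column has root mean square at most $\sqrt{\ell'}+o(1)$.

Lemma 3.4 now applies to $\Theta=\sqrt{2(1-2\varepsilon)/B}\,A^\circ$ and gives

$$T\ge\big(\sqrt{1-2\varepsilon}-o(1)\big)\sqrt{2B}\,\Psi.$$

Let $\varepsilon\to0$ in both bounds. $\square$

### B.4 Proof of Theorem 4.2

Fix $s\ge1$. Put $\lambda=c\log d$, $m=\lceil Csd/\lambda\rceil$ and $a^2=s/m$. For large $d$ we have $m/N\le e^{-\lambda}$. With an independent standard Gaussian $W$, define

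$$Y_j=W+a\sum_{k\le j}x_{I_k},\qquad v_j=1+ja^2,\qquad 0\le j\le m.$$

Then $Y_j$ has covariance $v_j\,\mathrm{Id}$. Fix $i$ and $j\ge1$, and set

$$Z=\frac{a\,x_i^TY_j}{v_{j-1}},\qquad c_i=\frac{a^2\|x_i\|^2}{2v_{j-1}}\le\frac\lambda2,\qquad \phi=\min\{Z-c_i,c_i\}.$$

Given $I_j=i$, both the mean and the variance of $Z$ equal $2c_i$. Hence $\mathbb E[\phi\mid I_j=i]\ge c_i-\sqrt{2c_i}$.

Unconditionally, the event that $i$ occurs among $I_1,\dots,I_j$ contributes at most $e^{-\lambda+c_i}\le1$ to $\mathbb Ee^\phi$. Off this event, $Z$ is the sum of its Gaussian part and the independent variables

$$X_k=a^2x_i^Tx_{I_k}\mathbf 1\{I_k\ne i\}/v_{j-1},\qquad k\le j.$$

These satisfy $\mathbb EX_k\le0$, $\mathbb EX_k^2\le2c_ia^2/v_{j-1}$ and $X_k\le b$, for some $0\le b=o(1)$. Since $e^x\le1+x+e^bx^2/2$ for $x\le b$,

$$\mathbb Ee^\phi\le1+\exp\big(c_i(e^bv_j/v_{j-1}-1)\big)=e^{o(\lambda)}.$$

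Let $h$ denote differential entropy. The Donsker–Varadhan inequality now gives, uniformly in $j$,

$$h(Y_j)-h(Y_{j-1})=\frac1N\sum_i\mathrm{KL}\big(\mathrm{law}(Y_j\mid I_j=i)\,\|\,\mathrm{law}(Y_j)\big)\ge\frac{a^2d}{2v_{j-1}}-o(\lambda).$$

Sum over $j$, using $a^2/v_{j-1}\ge\log(v_j/v_{j-1})$ and $m\lambda=O(d)$. This shows that $Y_m$ has relative entropy $o(d)$ with respect to $\mathcal N(0,(1+s)\mathrm{Id})$. Talagrand's inequality and the triangle inequality yield

$$W_2\Big(m^{-1/2}\sum_{k\le m}x_{I_k},\ \mathcal N(0,\mathrm{Id})\Big)\le2\sqrt{d/s}+o(\sqrt d).$$

Split the $B$ samples into blocks of size $m$ and couple the blocks independently to Gaussians. The errors are independent and centered, so their mean squares add. The incomplete block costs at most $2dm/B=o(d)$. The squared distance for the full batch is thus at most $4d/s+o(d)$. Let $s\to\infty$.

The last assertion follows from the triangle inequality, since the two normalized batch sums have squared distance $2d-2T$, and $T_G=d$. $\square$

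### B.5 Proof of Proposition 5.1

Let $G_{ip}=\xi_i^T\zeta_p-\mathbb E\xi_i^T\zeta_p$. Centering the rows and columns of $G$ gives $M-\mathbb EM$. For deterministic $u,v$, the variable $u^TGv$ is a centered Gaussian quadratic form with matrix $uv^T\otimes H$, padded with zeros. By Hanson–Wright, with probability at least $1-2e^{-t}$,

$$|u^TGv|=O\big(\|u\|\|v\|(\|H\|_F\sqrt t+\|H\|_{op}t)\big).\tag{9}$$

Take $t=\log^2B$ and use a union bound. All entries of $G$ are $O(\|H\|_F\log^2B)$, and all row and column means are $O(\|H\|_FN^{-1/2}\log^2B)$. Centering therefore changes each entry by a small multiple of $\|H\|_F/\sqrt B$, so it suffices to check the bounds for $G$.

Given $\xi_i$, the entries of row $i$, apart from at most one shared entry, are iid Gaussian with variance $\xi_i^TS_g\xi_i$. By Hanson–Wright and the effective rank assumption, this variance is $(1+o(1))\|H\|_F^2$ uniformly in $i$. Chi-square concentration shows that all row mean squares are $(1+o(1))\|H\|_F^2$. The same holds for columns. This proves balance, flatness and the formula for the mean square.

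Finally, let $u,v$ be uniform probability vectors on sets of size $n=\lceil B^{1+\kappa}\rceil$, and take $t=2n\log(NN')$ in (9). By a union bound, every $n\times n$ submatrix has average

$$O\big(\|H\|_F\sqrt{\log B/n}+\|H\|_{op}\log B\big).$$

This is a small multiple of $\|H\|_F/\sqrt B$. The average of a larger submatrix is an average of these, so Assumption 3.2 holds. Corollary 3.6 gives the value of $T$. $\square$

### B.6 Proof of Corollary 5.2

By Proposition 5.1 and Theorem 3.5, the matrix $M-\mathbb EM$ has noise correlation $(1+o(1))\tau_2$. The remaining part is

$$\mathbb EM_{ip}=\mathrm{tr}(S)\big(\mathbf 1\{i=p\}-\mathbf 1\{p\le N\}/N\big).$$

Let $m_i$ and $m_i'$ count the occurrences of $i\le N$ in $I$ and $J$. This part contributes

$$\frac{\mathrm{tr}(S)}B\,\mathbb E\sum_{i\le N}m_im_i'-\tau_1\frac BN$$

to the objective in (1). Under any coupling, the bound $m_im_i'\le m_i'+(m_i-1)_+m_i'$ and Cauchy–Schwarz give

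$$0\le\mathbb E\sum_{i\le N}m_im_i'\le\frac BK+\sqrt{\frac{B^2}N\cdot\frac{2B}K}=(1+o(1))\frac BK.$$

This proves the upper bound, and also $T\ge(1-o(1))\tau_2-o(\tau_1)$.

For the other lower bound, set $I_j=J_j$ whenever $J_j\le N$, and draw $I_j$ independently and uniformly otherwise. Then $I\sim P$, and this coupling has value $\mathrm{tr}(\Sigma_l)/K=(1+o(1))\tau_1$. $\square$
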